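# Tight Bounds for Prototype Selection with a Perfect Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban [NS00] ask for the smallest part of a learning sample whose minimum-size consistent concepts are all valid for the whole sample. Finding one such concept is already NP-hard, so one may wonder how hard the selection remains when learning is free. We answer this question for zero-error randomized polynomial-time algorithms with an NP oracle, the size of a concept being its number of occurrences of variables. With $m$ examples, the threshold ratio is $m^{1/2}$ for clauses, decision lists, decision trees and linear separators, $m^{3/5}$ for DNF formulas, and $m^{2/3}$ for monotone DNF formulas. Each ratio is achieved up to a factor logarithmic in the size of the sample. Any smaller exponent is $\Sigma_2^p$-hard, and therefore out of reach unless the polynomial hierarchy collapses, even when the optimal concept is unique and given in advance.

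## 1 Introduction

A large data set is often replaced by a few of its examples, called prototypes, in the hope that a learning algorithm will draw the same conclusions from them [BL97]. Nock and Sebban [NS00] formalized this hope for learners that return a smallest consistent concept. In their problem Min-PS, one keeps as few examples as possible, subject to every smallest concept consistent with the prototypes being consistent with all the data. The problem is a close relative of teaching [GK95], in particular of teaching a learner that has preferences among concepts [GRSZ17].

Under various assumptions on the time complexity of NP, [NS00] states inapproximability ratios that range from logarithmic to exponential in a power of the number of variables. One reduction serves for clauses, lists, trees, linear separators and DNF formulas. Two questions remain. First, bounds of this kind do not separate the difficulty of selecting from that of learning, which is NP-hard by itself. How much better than keeping all examples can one do with a *perfect learner* at hand? Second, is the answer really the same for all these classes?

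In this paper, we settle both questions up to lower-order factors, assuming that the polynomial hierarchy does not collapse. A perfect learner has the power of an NP oracle. Without it, a simple reduction shows that a ratio of $m^{1-\epsilon}$ is NP-hard, where $m$ is the number of examples. With it, and with random bits, the best exponent is $1/2$ for clauses, lists, trees and linear separators, $3/5$ for DNF, and $2/3$ for monotone DNF. The three values have a common explanation. If $t$ examples can force a concept of size about $t^\beta$, and no more, then the exponent in each of our cases is $\beta/(\beta+1)$. For DNF we show that $\beta=3/2$, the extremal samples coming from the lines of a finite plane.

The closest earlier results concern logic minimization. Umans [Uma99] introduced the use of dispersers to prove $\Sigma_2^p$-hardness of approximation (see also [TUZ07]). Dick and Umans [DU09] obtained exponents $1/3$ and $1/2$ for variants of DNF minimization, and matched the exponent $1/2$ for one of them by a randomized algorithm with an NP oracle. Our bound for clauses is in the same spirit. On the algorithmic side, we use the reweighting method of [Cla95, BG95]. A related method was applied to shrinking training sets for a black-box learner in [DHPZ19]. To our knowledge, no $\Sigma_2^p$-hardness was known for Min-PS, even for exact solutions.

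The main difficulty is to get past the exponent $1/2$. We take from [Uma99] the idea that a small solution should single out a short list of candidate witnesses, which can then be refuted one by one. A gap of $L$ calls for lists of length about $L$. A direct encoding of their verification takes about $L$ examples, which the good solution must keep, so the sample needs about $L^2$ examples. We cut the verification into pieces that exchange very few bits, and give each piece to one term of a DNF. A negative example constrains all terms at once, so the verification can be much longer than the number of examples that enforce it.

After a short preliminary, Section 3 gives the algorithm and Section 4 the matching lower bounds.

## 2 Preliminary

A learning sample $LS$ is a set of $m$ examples, with distinct observations over $n$ Boolean variables, each labeled positive or negative. We write $[t]=\{1,\dots,t\}$, and $\log$ is in base 2.

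As in [NS00], the *size* of a concept is its number of occurrences of variables. This is the number of literals of a clause or a DNF, the number of tests of a decision list or tree (each test reads one variable), and the number of nonzero weights of a linear separator. Throughout, $\mathcal C$ is one of the six classes below, with the constants $\beta$ and $\theta=\beta/(\beta+1)$ shown.

| $\mathcal C$ | $\beta$ | $\theta$ |
|---|---|---|
| clauses, decision lists, decision trees, linear separators | $1$ | $1/2$ |
| DNF formulas | $3/2$ | $3/5$ |
| monotone DNF formulas | $2$ | $2/3$ |

Let $\mathcal C_{opt}(LS)$ be the set of concepts of least size among those of $\mathcal C$ consistent with $LS$.

> **Name:** Min-PS($\mathcal C$).
> **Instance:** a sample $LS$ consistent with some concept of $\mathcal C$.
> **Solution:** a set $LS'\subseteq LS$ with $\mathcal C_{opt}(LS')\subseteq \mathcal C_{opt}(LS)$.
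> **Measure:** $|LS'|$.

We denote the optimal measure by $\mathrm{opt}$, and the size of the concepts of $\mathcal C_{opt}(LS)$ by $s$. A *rival* is a concept of size at most $s$ that misclassifies some example of $LS$.

**Lemma 1.** *$LS'$ is a solution iff no rival is consistent with $LS'$.*

*Proof.* If $LS'$ is a solution, its smallest consistent concepts have size $s$. A rival consistent with $LS'$ would then belong to $\mathcal C_{opt}(LS')\setminus\mathcal C_{opt}(LS)$. Conversely, a concept of $\mathcal C_{opt}(LS')$ has size at most $s$. If it is not a rival, it is consistent with $LS$, and so belongs to $\mathcal C_{opt}(LS)$. □

A perfect learner returns an element of $\mathcal C_{opt}$ for any sample submitted to it. An NP oracle can simulate one, since integer weights of polynomial length suffice for linear separators. Conversely, a perfect learner solves an NP-hard problem. Take the all-0 example as negative and the indicator vectors of a family of sets as positive. In all six classes, the least consistent size is that of a smallest set meeting the whole family (see [NS00]).

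Accordingly, an *oracle algorithm* is a randomized algorithm with an NP oracle that runs in expected polynomial time and always meets its guarantee. If such an algorithm decides a $\Sigma_2^p$-hard problem, then $\Sigma_2^p\subseteq ZPP^{NP}\subseteq\Pi_2^p$ and the polynomial hierarchy collapses.

Our main reduction starts from the following $\Sigma_2^p$-complete problem [Sto76]. By padding, $N$ can be assumed larger than any given constant.

> **Name:** $\exists\forall$-SAT.
> **Instance:** a circuit $\varphi(a,b)$ with $a,b\in\{0,1\}^N$ and at most $N$ gates.
> **Question:** is there an $a$ such that $\varphi(a,b)=1$ for all $b$?

We also use the following special case of the explicit unbalanced expanders of Guruswami, Umans and Vadhan.

**Theorem 1.** [GUV09] *For every $\alpha\in(0,1]$ there is a constant $c_0$ with the following property. For all integers $N\ge2$ and $2\le L\le 2^N$, there is a map*
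$$\Gamma:\{0,1\}^{\le N}\times[D]\to[M],\qquad D\le N^{c_0},\quad M\le N^{c_0}L^{1+\alpha},$$
*uniformly computable in time $N^{c_0}$, such that $|\Gamma(U\times[D])|\ge L/2$ for every set $U$ of $L$ strings.*

## 3 The Approximability of Prototype Selection

The algorithm rests on a tradeoff. When $s$ is small, there are few rivals and they are easy to eliminate. When $s$ is large, every solution is large, and keeping all examples is a fair approximation. To quantify the second case, we need to know how large a concept a few examples can force.

**Lemma 2.** *Any sample with $p$ positive and $q\ge1$ negative examples has a consistent DNF of size at most*
$$p\,(8\sqrt q+1)+4q\,(1+\log q).$$

*Proof.* We build one term for each positive example $x$, using only literals true on $x$. Let $Q_x$ be the set of negative examples satisfying the current term, which is initially the empty conjunction. As long as some literal true on $x$ is false on more than $|Q_x|^2/(16q)$ members of $Q_x$, add it to the term.

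If a step takes $|Q_x|$ from $u$ to $u'>0$, then
$$\frac1{u'}-\frac1u\ \ge\ \frac{u-u'}{u^2}\ >\ \frac1{16q}.$$
Hence $|Q_x|<4\sqrt q$ after $\lceil4\sqrt q\rceil$ steps. Every step removes at least one example, so there are at most $8\sqrt q+1$ steps. From now on, $Q_x$ denotes the set left when this process stops. We complete the term with one literal against each member of $Q_x$. It remains to bound $\sum_x|Q_x|$.

Two distinct positive examples $x,y$ differ on some variable. On this variable, each negative example disagrees with one of them. The stopping rule therefore gives
$$|Q_x\cap Q_y|\le\frac{|Q_x|^2+|Q_y|^2}{16q}.$$
Fix a power of two $U\le q$ and consider the examples $x$ with $U\le|Q_x|<2U$. Any two of their sets share at most $U^2/(2q)$ elements. If there were $j=\lceil 2q/U\rceil$ such examples, the union of their sets would have size at least
$$jU-\binom j2\frac{U^2}{2q}=jU\left(1-\frac{(j-1)U}{4q}\right)>\frac{jU}2\ge q,$$
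which is impossible. There are thus fewer than $2q/U$ of them, and they contribute less than $4q$ to the sum. There are at most $1+\log q$ values of $U$. □

**Lemma 3.** *Every instance of* Min-PS($\mathcal C$) *satisfies $s=\mathcal O(\mathrm{opt}^\beta)$.*

*Proof.* An optimal solution is a sample of $t=\mathrm{opt}$ examples whose least consistent size is $s$. A smallest consistent clause needs at most one literal per positive example. In a smallest list, every test classifies some example. In a smallest tree, every test splits the examples reaching it. For a linear separator, the vector of the $t$ weighted sums lies in the span of at most $t$ columns of the data matrix, so $t$ nonzero weights suffice. Thus $s\le t$ in these four cases.

In a consistent monotone DNF, keep one term per positive example, and in each term one variable per negative example. This gives $s\le t^2$. For DNF, apply Lemma 2 (if there is no negative example, then $s=0$). □

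**Theorem 2.** *An oracle algorithm approximates* Min-PS($\mathcal C$) *to within*
$$\mathcal O\!\left(m^{\theta}\log^{1-\theta}(2mn)\right).$$

*Proof.* Compute $s$ with the oracle. The oracle can then find a rival consistent with a given subset, or certify that there is none. We first test the empty subset, and so may assume $\mathrm{opt}\ge1$.

The concepts of size at most $s$ induce at most $e^\lambda$ labelings of $LS$, for an explicit integer $\lambda=\mathcal O((s+1)\log(2mn))$. For linear separators, choose the variables and use the fact that separators on $s$ variables have VC dimension $s+1$. For the other classes, count representations.

The algorithm, which follows [Cla95, BG95], runs in phases $\kappa=1,2,4,\dots$ A phase starts with weight 1 on each example and repeats the following round.

1. Draw $2\kappa(\lambda+1)$ examples independently, with probabilities proportional to the weights.
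2. If no rival is consistent with the examples drawn, output them.
3. Otherwise, obtain such a rival. If the examples of $LS$ that it misclassifies carry at most a fraction $1/(2\kappa)$ of the total weight, double their weights.

The phase is abandoned after more than $6\kappa\ln m$ doublings.

By Lemma 1, the output is a solution. The probability that some rival of relative error weight above $1/(2\kappa)$ survives the draw is at most $e^\lambda e^{-(\lambda+1)}<1/2$. Each round therefore stops or doubles with probability at least $1/2$.

Suppose $\kappa\ge\mathrm{opt}$. Every doubling affects a member of a fixed optimal solution, again by Lemma 1. After $T$ doublings, comparing the heaviest member with the total weight gives
$$2^{T/\kappa}\le m\,e^{T/(2\kappa)},$$
so $T\le6\kappa\ln m$. Such a phase is never abandoned. The algorithm thus stops in expected polynomial time, with $\kappa<2\,\mathrm{opt}$.

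By Lemma 3, its ratio is $\mathcal O(\lambda+1)=\mathcal O(\mathrm{opt}^\beta\log(2mn))$. The ratio is also at most $m/\mathrm{opt}$. Take the geometric mean of these two bounds with weights $1-\theta$ and $\theta$. Since $\beta(1-\theta)=\theta$, the powers of $\mathrm{opt}$ cancel. □

## 4 The Hardness of Approximating Prototype Selection

All our reductions pass through one intermediate problem. We first translate it into Min-PS and derive a basic NP-hardness result. We then prove an amplification lemma, which yields the main theorem.

**Definition 1.** A *system* has $k$ disjoint *blocks* $Z_1,\dots,Z_k$ of *values*, each partitioned into $K\ge1$ nonempty *slots*. It also has:

- $R$ *rules* $E_{i,1},\dots,E_{i,R}\subseteq Z_i$ for each block $i$;
- $\ell$ *links*, each joining two slots of distinct blocks, both slots consisting of two values named 0 and 1;
- a set $I$ of *items*, with sets $X_{i,x}\subseteq Z_i$ for $i\in[k]$ and $x\in I$, such that the unions $\bigcup_iX_{i,x}$ are distinct for distinct items.

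A *configuration* $S=(S_1,\dots,S_k)$, with $S_i\subseteq Z_i$, chooses one value in every slot. It is *valid* if each $S_i$ meets all rules of its block and linked slots receive the same bit. It *exposes* the item $x$ if $S_i\cap X_{i,x}=\emptyset$ for some $i$.

> **Name:** Min-Items.
> **Instance:** a system in which exactly one valid configuration exposes no item, together with this configuration, called *idle*.
> **Solution:** a set $T\subseteq I$ such that every other valid configuration exposes an item of $T$.
> **Measure:** $|T|$.

We write $\tau$ for the optimal measure.

**Lemma 4.** *An instance of* Min-Items*, with $k=1$ in the case $\beta=1$, can be transformed in polynomial time into an instance of* Min-PS($\mathcal C$) *with one variable per value, such that*
$$|I|\le m\le|I|+F,\qquad \tau\le\mathrm{opt}\le\tau+F,$$
*where*
$$F=\begin{cases}\mathcal O(K+R)&\text{if }\beta=1,\\ \mathcal O(k+K+R+\ell)&\text{for monotone DNF},\\ \mathcal O(k+K^2+R+\ell)&\text{for DNF}.\end{cases}$$
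*All concepts of $\mathcal C_{opt}(LS)$ compute the same function, and the transformation also outputs one of them.*

*Proof.* We associate with each configuration $S$ a concept $h_S$ of size $kK$. The sample consists of a *frame*, of examples for the rules and links, and of one example per item. We shall ensure three properties.

- **(P1)** Every $h_S$ is consistent with the frame. Every concept of size at most $kK$ consistent with the frame has size exactly $kK$ and computes some $h_S$.
- **(P2)** $h_S$ is consistent with the rule and link examples iff $S$ is valid.
- **(P3)** $h_S$ misclassifies the example of item $x$ iff $S$ exposes $x$.

Let us first see that they suffice. Let $F$ count the frame, rule and link examples. The concept of the idle configuration is consistent with all examples, so no observation receives two labels. Moreover $s=kK$, every optimal concept computes the same function as this one, and the rivals compute exactly the functions $h_S$ with $S$ valid and not idle. By Lemma 1, the $F$ examples above together with those of a solution $T$ form a solution of Min-PS. Conversely, let $LS'$ be a solution of Min-PS. The items whose examples lie in $LS'$ form a solution of Min-Items, since otherwise some rival $h_S$ would be consistent with $LS'$. Distinct items will have distinct examples, so the stated inequalities follow.

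*Clauses, lists, trees and separators.* Here $k=1$ and there is no link. Let $h_S$ be the disjunction of the variables of $S_1$, which has a representation of size $K$ in each class. The frame contains the all-0 example, labeled negative, and the indicator vector of each slot, labeled positive. The indicator vectors of the rules and of the sets $X_{1,x}$ are positive examples. Properties (P2) and (P3) and the first part of (P1) are immediate.

A concept consistent with the frame must mention a variable of every slot. If its size is at most $K$, it mentions exactly one per slot, once. On these $K$ variables, it is 0 on the zero vector and 1 on each unit vector. We check that it is their disjunction.

- A clause false on the zero vector has only positive literals.
- A separator $\sum_v w_vv\ge w_0$ must have $w_0>0$ and $w_v\ge w_0$ for each of the $K$ variables.
- In a tree, the path of the zero vector must test all $K$ variables. There is no other test, so each branch leaving this path is a leaf. That leaf is reached by a unit vector and is positive. Lists are a special case of trees.

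*Rules, links and items for both kinds of DNF.* Let
$$h_S=\bigvee_{i=1}^k\ \bigwedge_{v\in S_i}v.$$
For each $e\in[R]$, create one negative example whose zeros are exactly $\bigcup_iE_{i,e}$. The formula $h_S$ is false on it iff every $S_i$ meets $E_{i,e}$. For each item $x$, create one negative example whose zeros are exactly $\bigcup_iX_{i,x}$. This gives (P3).

Consider a link between a slot $\sigma$ of block $i$ and a slot $\sigma'$ of block $i'$. For each bit $b$, create a positive example whose ones are all of $Z_i\cup Z_{i'}$, except the value $1-b$ of $\sigma$ and the value $b$ of $\sigma'$. The formula $h_S$ is true on it iff $S$ chooses $b$ in $\sigma$ or $1-b$ in $\sigma'$. This holds for both $b$ iff the two choices agree. We have (P2).

In both frames below, the positive examples are the indicator vectors $P_i$ of the blocks $Z_i$.

*The frame for monotone DNF.* For each $j\in[K]$, create a negative example whose zeros are the $j$-th slots of all blocks. Every $h_S$ is consistent with this frame. In a consistent monotone DNF, a term true on $P_i$ uses only variables of $Z_i$, and at least one from each slot. The $k$ terms thus obtained are distinct, and (P1) follows.

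*The frame for DNF.* Negative literals would defeat the previous frame, so we use a finite plane. Take the least prime $q\ge\max(2K,\sqrt k)$, for which $q^2=\mathcal O(K^2+k)$. Assign a different line of $\mathbb F_q^2$ to each block. On the line of block $i$, choose disjoint pairs of points $\pi_{i,1},\dots,\pi_{i,K}$, and let $\Lambda_i$ be their union. Then
$$|\Lambda_i|=2K,\qquad|\Lambda_i\cap\Lambda_{i'}|\le1\quad(i\ne i').$$
The negative examples of the frame are the all-0 example and one example $f_z$ for each point $z\in\mathbb F_q^2$. A variable in slot $j$ of block $i$ equals 1 in $f_z$ iff $z\in\Lambda_i\setminus\pi_{i,j}$. In each $f_z$, every block has an all-0 slot. Hence every $h_S$ is consistent with the frame.

Now take a consistent DNF, and a term of it that is true on $P_i$. Its positive literals belong to block $i$, and its negative literals to other blocks. It has a positive literal, because the all-0 example is negative. It is therefore false on every other $P_{i'}$, and the DNF has $k$ distinct such terms.

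The term must be false on the $2K$ examples $f_z$ with $z\in\Lambda_i$. A positive literal from slot $j$ is false on exactly two of them, those with $z\in\pi_{i,j}$. A negative literal from block $i'$ is false on at most one, since this requires $z\in\Lambda_i\cap\Lambda_{i'}$. So the term has at least $K$ literals, and if it has exactly $K$, they are positive and there is one in each slot. Within size $kK$, all $k$ terms have this form and there is no other term (an empty term would be true on the negative examples). This proves (P1). □

With $k=q^2$ and $K=\lfloor q/2\rfloor$, the last frame has at most $2q^2+1$ examples and forces $q^2\lfloor q/2\rfloor$ literals. The exponent $3/2$ given by Lemma 2 is thus exact. For our purposes, what matters is that $F$ can be much smaller than the total number $kK$ of slots.

The next lemma lets us describe systems by circuits, with gates of fan-in at most two. Identify $I$ with $[|I|]$. Suppose we are given $k$ circuits, each with at most $g$ inputs and gates, and some links between input bits of distinct circuits. Each circuit accepts or rejects its input. When it accepts, it outputs $B$ numbers in $\{0\}\cup I$, and we say that it *cites* the nonzero ones. A *run* is a tuple of $k$ accepted inputs that agree on all links.

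**Lemma 5.** *Suppose the all-0 tuple is a run, and is the only run that cites no item. In time polynomial in $k,g,B,|I|$, one can build an instance of* Min-Items *with $k$ blocks, the same number of links, and*
$$K,R=\mathcal O\!\left(g+B\log^2(2B)\log(|I|+2)\right).$$
*Its valid configurations correspond one-to-one to the runs, and expose exactly the cited items. Each block has at most $2K+(B+1)(|I|+2)^2$ values.*

*Proof.* Append to each circuit a sorting network with $\mathcal O(B\log^2(2B))$ comparators [Bat68], so that its outputs satisfy $y_1\le\dots\le y_B$. Add constant outputs $y_0=0$ and $y_{B+1}=|I|+1$.

Give every input and gate a slot with values 0 and 1. A clause on these bits can be written as a rule, namely the set of values that satisfy it. At most four rules force a gate to be evaluated correctly, and one more rule forces acceptance.

For $0\le t\le B$, add a *gap slot* whose values are the pairs $(y,y')\in\{0,\dots,|I|+1\}^2$. We force it to take the value $(y_t,y_{t+1})$ as follows. For each bit position of this pair and each $b\in\{0,1\}$, add the rule containing the value $1-b$ of the corresponding output bit, and all values of the gap slot that have $b$ in this position. Finally, equalize $K$ and $R$ over the blocks by adding one-value slots and repeating rules.

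The valid configurations now correspond one-to-one to the runs. Let $X_{i,x}$ consist of all values $(y,y')$ in the gap slots of block $i$ with $y<x<y'$. A valid configuration misses $X_{i,x}$ exactly when $x$ is among the outputs $y_1,\dots,y_B$ of circuit $i$. The pair $(x-1,x+1)$ distinguishes the sets of $x$ from those of any other item. □

As a first consequence, the oracle cannot be removed from Theorem 2.

**Theorem 3.** *Unless $P=NP$, no polynomial-time algorithm approximates* Min-PS($\mathcal C$) *to within $m^{1-\epsilon}$, for any $\epsilon>0$.*

*Proof.* Let $\psi$ be a circuit with $N$ inputs and gates, and let $I=[N^d]$ for a constant $d$. Apply Lemma 5 with $k=B=1$ to the following circuit. It reads $(b,y)$ and outputs $y$. It accepts if its input is all-0, or if $\psi(b)=1$ and $y\in I$. Then $\tau=0$ if $\psi$ is unsatisfiable, and $\tau=N^d$ otherwise.

For large $N$, Lemma 4 gives $F\le N^c$ with $c$ independent of $d$. Thus $\mathrm{opt}\le N^c$ in the first case and $\mathrm{opt}\ge N^d$ in the second, while $m\le N^d+N^c$. We may assume $\epsilon<1$, and it suffices to take $d>c/\epsilon$. □

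An NP oracle tells these two cases apart at once. The amplification lemma produces a gap that it cannot detect, unless the hierarchy collapses.

**Lemma 6.** *For every $\alpha\in(0,1]$ there is a constant $c$ with the following property. Take an instance of $\exists\forall$-SAT and positive integers $k,B,W$ with $2\le L:=kB<2^N$ and $W\le2^N$. In time polynomial in $N,L,W$, one can build an instance of* Min-Items *with $k$ blocks and*
$$K,R\le BN^c,\qquad\ell\le kN^c,\qquad WL/2\le|I|\le WL^{1+\alpha}N^c,$$
*such that $\tau\le WN^c$ if the answer is yes, and $\tau\ge WL/2$ if the answer is no. The number of values is bounded as in Lemma 5.*

*Proof.* Take $\Gamma$ from Theorem 1 and let $I=[W]\times[M]$. Note that $M\ge L/2$. Identify the strings of $\{0,1\}^N$ with the integers of $[0,2^N)$, so that the strings with a given prefix form an interval. A *justification* of a nonempty interval $J$ of such integers is one of the following:

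- a string $b$ with $\varphi(a,b)=0$, where $J=\{a\}$. This justification cites nothing;
- a triple $(u,r,w)$, where $u$ is a prefix of all members of $J$, $r\in[D]$ and $w\in[W]$. This justification cites the item $(w,\Gamma(u,r))$.

To check that $u$ is a common prefix, it suffices to look at the two ends of $J$.

Circuit $i$ reads a bit $\mu$, integers $a_0,\dots,a_B$ of $N+1$ bits each, and $B$ candidate justifications. It accepts the all-0 input, on which it cites nothing. It accepts another input iff:

1. $\mu=1$ and $a_0<\dots<a_B\le2^N$;
2. $a_0=0$ in case $i=1$, and $a_B=2^N$ in case $i=k$;
3. for each $t\in[B]$, the $t$-th candidate is a justification of $[a_{t-1},a_t)$.

It then cites the items cited by its justifications. For $i<k$, link the bits $\mu$ of circuits $i$ and $i+1$, and link the bits of $a_B$ in circuit $i$ to those of $a_0$ in circuit $i+1$.

In a nonzero run, all bits $\mu$ equal 1. Such a run describes a partition of $[0,2^N)$ into exactly $L$ justified intervals, and every such partition is described by a run. Since $L<2^N$, one of the intervals is not a singleton, so the run cites an item. Lemma 5 therefore applies. Items have $\mathcal O(N)$ bits, and each circuit has size $BN^{\mathcal O(1)}$, with constants depending only on $\alpha$. This gives the bounds on $K$, $R$, $\ell$ and $|I|$.

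Suppose the answer is yes, with witness $a$. Let
$$T=\{(w,\Gamma(u,r)):\ u\text{ is a prefix of }a,\ r\in[D],\ w\in[W]\}.$$
In a nonzero run, the interval containing $a$ cannot have a justification of the first kind. It therefore cites an item of $T$. Hence $\tau\le W(N+1)D$.

Suppose the answer is no, and let $T\subseteq I$ have fewer than $WL/2$ items. For some $w$, the set $T_w=\{y:(w,y)\in T\}$ has fewer than $L/2$ elements. Call a string $u$ *alive* if $\Gamma(u,r)\in T_w$ for every $r$. By Theorem 1, fewer than $L$ strings are alive.

Grow a binary tree from the empty string, giving the children $u0$ and $u1$ to every node $u$ that is alive and has length less than $N$. This tree has fewer than $L$ internal nodes, hence at most $L$ leaves. The leaves partition $[0,2^N)$ into intervals. Split these further to obtain exactly $L$ nonempty intervals.

Let $J$ be one of them, lying under the leaf $u$. If $u$ is not alive, choose $r$ with $\Gamma(u,r)\notin T_w$ and justify $J$ by $(u,r,w)$. If $u$ is alive, it has length $N$ and $J=\{u\}$. As the answer is no, some $b$ satisfies $\varphi(u,b)=0$, and it justifies $J$. We obtain a nonzero run that cites no item of $T$, so $T$ is not a solution. □

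It remains to choose $k$ as large as each class allows.

**Theorem 4.** *For each of the six classes and every $\epsilon>0$, it is $\Sigma_2^p$-hard, given an instance of* Min-PS($\mathcal C$) *and an integer $t$, to distinguish*
$$\mathrm{opt}\le t\qquad\text{from}\qquad\mathrm{opt}>t\,m^{\theta-\epsilon}.$$
*This holds even if $n\le m^3$, all concepts of $\mathcal C_{opt}(LS)$ compute the same function, and one of them is part of the input. Consequently, unless the polynomial hierarchy collapses, no oracle algorithm approximates* Min-PS($\mathcal C$) *to within $m^{\theta-\epsilon}$.*

*Proof.* We may assume $\epsilon<\theta$. Let $\alpha\in(0,1]$ and an integer $d$ be constants, fixed below. Put $B=N^d$ and choose the other parameters as follows.

| $\mathcal C$ | $k$ | $W$ | $L=kB$ |
|---|---|---|---|
| clauses, lists, trees, separators | $1$ | $B$ | $B$ |
| DNF | $B^2$ | $B^2$ | $B^3$ |
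| monotone DNF | $B$ | $B$ | $B^2$ |

In every row, $L=W^\beta$ and $W\ge N^d$. For large $N$, Lemma 6 applies. Composing it with Lemma 4 gives a polynomial-time reduction, which also provides the optimal concept.

In every row, the bound of Lemma 4 gives $F+WN^c\le WN^{c'}$, for an integer $c'$ that depends on $\alpha$ but not on $d$. Let $t=WN^{c'}$. If the answer is yes, then $\mathrm{opt}\le t$. If it is no, then
$$\frac{\mathrm{opt}}t\ \ge\ \frac{L}{2N^{c'}}\ \ge\ W^{\beta-(c'+1)/d}.$$
In both cases,
$$m\ \le\ |I|+F\ \le\ WL^{1+\alpha}N^{c'}\ \le\ W^{1+\beta+\alpha\beta+c'/d}.$$
Choose first $\alpha$ small, and then $d\ge c$ large, so that
$$\frac{\beta-(c'+1)/d}{1+\beta+\alpha\beta+c'/d}>\frac\beta{1+\beta}-\epsilon.$$
This gives the stated gap. Finally, $m\ge|I|\ge WL/2$ and $W\ge N^c$, so for large $N$,
$$n\ \le\ 2LN^c+2L(m+2)^2\ \le\ 4m+\frac{4m(m+2)^2}{W}\ \le\ m^3.$$
An oracle algorithm of ratio $m^{\theta-\epsilon}$ would decide $\exists\forall$-SAT by comparing the size of its output with $t\,m^{\theta-\epsilon}$. □

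On these instances, the ratio of Theorem 2 is $m^{\theta+o(1)}$. Unless the polynomial hierarchy collapses, the exponents $1/2$, $3/5$ and $2/3$ can therefore be neither lowered in Theorem 2 nor raised in Theorem 4.
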